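# The asymptotic error of integration with $V$-uniformly ergodic Markov chains: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mathé proved the following for a $V$-uniformly ergodic Markov chain whose initial distribution integrates $V$: the mean square error of the sample mean, multiplied by the sample size $N$, tends to the asymptotic variance, uniformly on uniformly bounded classes of integrands. We derive this theorem from one estimate for the increments of the second moment, and obtain an explicit remainder of order $1/N$. The argument extends to integrands dominated by $\sqrt V$. For bounded integrands the uniform convergence, without the rate, persists if the initial distribution integrates only $\log V$.

*Date:* January 2027. *Key words:* numerical integration, $V$-uniform ergodicity, asymptotic variance.

## 1. Introduction

Let $X_0,X_1,\dots$ be a Markov chain on $X$ with kernel $K$, invariant probability $\pi$ and initial distribution $\nu$. The integral of a real function $f$ against $\pi$ is estimated by

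$$\vartheta_N(f):=\frac1N\sum_{j=1}^N f(X_j),$$

with mean square error

$$e^2(f,\vartheta_N,\nu,K):=\mathbb E\Big|\vartheta_N(f)-\int_X f\,d\pi\Big|^2 .$$

Suppose that $K$ is $V$-uniformly ergodic and $\int V\,d\nu<\infty$. Mathé [6, Thm. 1], continuing [5], showed that $Ne^2$ then converges to a quadratic functional $\Phi(f)$, uniformly on uniformly bounded classes of integrands. We give a short, self-contained proof.

Three approaches to this error are established.

* Mathé expands the square and groups the products $\mathbb E\,g(X_i)g(X_j)$, where $g$ is the centered integrand, by their *earlier* time. The inner sums telescope through a solution of the Poisson equation. This leaves three averages, one of which is a boundary term that has to be split again.
* Rudolf [8, Props. 4, 7, 9], for finite reversible chains, computes the stationary error spectrally and then bounds a double sum which corrects for the start. Łatuszyński and Niemiro [4, Thm. 3.1] estimate the expanded square in the $V$-norm, and obtain an upper bound rather than the limit.
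* The sum can be decomposed into orthogonal pieces and remainders. Chen, Devraj, Bušić and Meyn [2, Thm. 2.4] use a martingale, for which they first pass to $\sqrt V$-uniform ergodicity. Łatuszyński, Miasojedow and Niemiro [3, Thm. 3.1] use regeneration to get an upper bound with the exact leading term.

We group the products by their *later* time $n$. The $n$-th group is the $n$-th increment of $N^2e^2$, and it can be compared term by term with the series for $\Phi(f)$. The difference is $O(n\rho^n)$ for some $\rho<1$, and averaging over $n$ proves the theorem.

The ingredients are known. The expansion of the square is common to [4, 6, 8]. For stationary sequences it is a standard fact that these increments are partial sums of the autocovariance series. A bound that depends only on the later time occurs in the proof of [8, Prop. 9], which is the work closest to ours. Our contribution is to base the whole non-stationary proof on the increments. We have not seen this done, although it is elementary enough that it may be known informally.

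## 2. Some preliminaries

We keep the notation of [6]. Let $V:X\to[1,\infty)$ be measurable, write $\langle\mu,u\rangle:=\int u\,d\mu$, and put

$$(Pu)(x):=\int_X u(y)\,K(x,dy),\qquad Eu:=\langle\pi,u\rangle ,$$

where $Eu$ is regarded as a constant function. Invariance of $\pi$ gives $PE=EP=E^2=E$.

The Banach space $L^\infty(V)$ consists of the measurable real functions with $\|u\|_V:=\sup|u|/V<\infty$, and $L^\infty(V)^0$ is its closed subspace $\{Eu=0\}$. For the weight $1$ we write $L^\infty(X)$ and $\|\cdot\|_\infty$.

**Remark 1.** The supremum can be read in two ways, and all our proofs are valid for both.

(a) It is taken over all points, as in [7, Chap. 16], and $\nu$ may be singular to $\pi$.

(b) It is the $\pi$-essential supremum, as in [6], and $\nu\ll\pi$. Then the law of every $X_j$ is absolutely continuous with respect to $\pi$, so inequalities valid $\pi$-a.e. hold almost surely along the chain.

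The condition $\nu\ll\pi$ is not written in [6], but some such condition is needed in (b). Otherwise the error can depend on the representative of $f$, and the theorem can fail; see Example 1.

## 3. Geometric decay for $V$-uniformly ergodic chains

Below, $\|\cdot\|$ is the operator norm on $L^\infty(V)$.

**Definition 1.** The chain is *$V$-uniformly ergodic* if $P$ and $E$ are bounded operators on $L^\infty(V)$ and $\|P^n-E\|\to0$.

This is the notion used in [6]. Boundedness of $E$ means that $\langle\pi,V\rangle<\infty$. We need one standard consequence, whose proof we include.

**Proposition 1.** *If the chain is $V$-uniformly ergodic, then there are $C<\infty$ and $0<\rho<1$ with*

$$\|P^n-E\|\le C\rho^n,\qquad n\ge0. \tag{1}$$

*In particular, $I-P$ is invertible on $L^\infty(V)^0$, with inverse $\sum_{k\ge0}P^k$.*

*Proof.* Choose $m\ge1$ with $\|P^m-E\|\le\frac12$, and set $\rho:=2^{-1/m}$ and $C:=2\max_{0\le r<m}\|P^r-E\|$. For $n=qm+r$ with $0\le r<m$ we have $P^n-E=(P^m-E)^q(P^r-E)$. Hence $\|P^n-E\|\le C2^{-q-1}\le C\rho^n$. The subspace $L^\infty(V)^0$ is invariant under $P$, and on it $P^k=P^k-E$. So the Neumann series converges there. $\square$

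## 4. Stability of the error

With $g:=f-Ef$, the functional of [6] is

$$\Phi(f):=\big\langle\pi,\;g\,(I-P)^{-1}(I+P)g\big\rangle .$$

Put $w_0:=1$, $w_k:=2$ for $k\ge1$, and $u_k:=g\,P^kg$. By Proposition 1, $(I-P)^{-1}(I+P)g=\sum_k w_kP^kg$ in $L^\infty(V)$. For bounded $f$ we may multiply by $g$ and integrate termwise, so

$$\Phi(f)=\sum_{k\ge0}w_k\langle\pi,u_k\rangle . \tag{2}$$

**Theorem 1.** *Let the chain be $V$-uniformly ergodic and let $\langle\nu,V\rangle<\infty$. Then for every bounded set $F\subset L^\infty(X)$,*

$$\lim_{N\to\infty}\ \sup_{f\in F}\big|Ne^2(f,\vartheta_N,\nu,K)-\Phi(f)\big|=0. \tag{3}$$

*More precisely, with $C$ and $\rho$ as in (1), for all $f\in L^\infty(X)$ and $N\ge1$,*

$$\big|Ne^2(f,\vartheta_N,\nu,K)-\Phi(f)\big|\le\frac{2C\rho\,\big(C\langle\nu,V\rangle+\langle\pi,V\rangle\big)}{(1-\rho)^2\,N}\,\|f-Ef\|_\infty^2 . \tag{4}$$

*Proof.* It suffices to prove (4), and by homogeneity we may assume $|g|\le1$. Since $P^kg=(P^k-E)g$, estimate (1) gives

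$$\|u_k\|_V\le C\rho^k. \tag{5}$$

Let $S_n:=g(X_1)+\dots+g(X_n)$, with $S_0:=0$. By the Markov property,

$$D_n:=\mathbb E\big(S_n^2-S_{n-1}^2\big)=\sum_{k=0}^{n-1}w_k\,\mathbb E\,g(X_{n-k})g(X_n)=\sum_{k=0}^{n-1}w_k\langle\nu,P^{n-k}u_k\rangle .$$

Subtract (2), and apply (1) and (5):

$$
\begin{aligned}
|D_n-\Phi(f)|&=\Big|\sum_{k<n}w_k\big\langle\nu,(P^{n-k}-E)u_k\big\rangle-\sum_{k\ge n}w_k\langle\pi,u_k\rangle\Big|\\
&\le 2C^2\langle\nu,V\rangle\,n\rho^n+2C\langle\pi,V\rangle\,\frac{\rho^n}{1-\rho}.
\end{aligned}
\tag{6}
$$

Now $Ne^2=\mathbb E S_N^2/N$ is the mean of $D_1,\dots,D_N$. Both $n\rho^n$ and $\rho^n/(1-\rho)$ have sum $\rho/(1-\rho)^2$ over $n\ge1$, so (4) follows. $\square$

**Remark 2.** Apart from the Markov property, the proof uses only (1) and the geometric series. The Neumann series serves only to write $\Phi$ in the form (2). There is no Poisson solution to carry through the calculation, no boundary term, no separate evaluation of the stationary error, and no martingale or second weight.

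Estimate (6) also says more than (3), since the increments converge before they are averaged. Under the assumptions of Theorem 1, the series $\Psi(f):=\sum_{n\ge1}(D_n-\Phi(f))$ converges, and

$$e^2(f,\vartheta_N,\nu,K)=\frac{\Phi(f)}N+\frac{\Psi(f)}{N^2}+O\Big(\frac{\rho^N}{N}\Big)$$

uniformly on $F$. Second-order expansions of the error were obtained earlier in [1, 2].

## 5. Extensions to other integrands and initial distributions

Nothing in this section is needed for Theorem 1. We first admit unbounded integrands. The passage from $V$ to $\sqrt V$ is well known, see [7, Lemma 15.2.9] and [6, Prop. 3]. We carry it out by truncation.

**Corollary 1.** *Let the chain be $V$-uniformly ergodic and let $\langle\nu,V\rangle<\infty$. Then for every bounded set $F\subset L^\infty(\sqrt V)$ the supremum in (3) is $O(1/N)$.*

*Proof.* The centered functions $g$ again form a bounded set in $L^\infty(\sqrt V)$, so we may assume $|g|\le\sqrt V$. We may also assume $C\ge8$.

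For $t>0$, split $g$ according to whether $\sqrt V\le t$ or not. The first part is bounded by $t$ and the second by $V/t$. Hence

$$|P^kg|=|(P^k-E)g|\le 2t+C\rho^kV/t .$$

Taking the pointwise infimum over rational $t$ gives

$$|P^kg|\le(8C\rho^kV)^{1/2}\le C\rho^{k/2}\sqrt V.$$

Thus $\sum_k P^kg$ converges in $L^\infty(\sqrt V)$, which justifies (2). Moreover, (1) and (5) both hold with $\sqrt\rho$ in place of $\rho$. Finally $\mathbb E\,g(X_j)^2\le\langle\nu,P^jV\rangle<\infty$, so the rest of the proof of Theorem 1 applies unchanged. $\square$

For bounded integrands, the increments show that the moment condition on $\nu$ can be weakened considerably.

**Corollary 2.** *Let the chain be $V$-uniformly ergodic, and suppose that*

$$t\,\nu(\log V>t)\to0\qquad\text{as }t\to\infty, \tag{7}$$

*which is the case if $\langle\nu,\log V\rangle<\infty$. Then (3) holds for every bounded set $F\subset L^\infty(X)$.*

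*Proof.* Assume $|g|\le1$, and let $A_n:=\{V\le\rho^{-n/2}\}$. Conditionally on $X_0\in A_n$, the initial distribution has $V$-moment at most $\rho^{-n/2}$, and we apply (6). On the complementary event we use $|S_n^2-S_{n-1}^2|\le2n$, together with the bound $|\Phi(f)|\le2C\langle\pi,V\rangle/(1-\rho)$ from (2) and (5). This gives

$$|D_n-\Phi(f)|\le c\,n\rho^{n/2}+c\,n\;\nu\Big(\log V>\frac n2\log\frac1\rho\Big),$$

with $c$ independent of $n$ and $f$. By (7) the right side tends to $0$, and so do its arithmetic means. $\square$

**Example 1.** On $X=\{0,1,2,\dots\}$, let the chain move from $x$ to $\max(x-1,0)$, so that $\pi=\delta_0$. With $V(x)=2^x$ and reading (a) of Remark 1, we have $\|P^n-E\|\le2^{1-n}$. Let $f$ be the indicator of $\{x\ge1\}$. Then $\Phi(f)=0$, and $S_N=N$ whenever $X_0>N$. Hence

$$Ne^2(f,\vartheta_N,\nu,K)\ge N\,\nu(\{x>N\}).$$

We draw three conclusions.

1. For this chain, condition (7) is necessary for (3).
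2. For $\nu=\delta_2$ we have $Ne^2=1/N$, so the order in (4) cannot be improved in general.
3. On $\pi$-equivalence classes $P=E$, so with essential suprema the chain is $1$-uniformly ergodic. Yet (3) fails if $\nu(\{x>N\})=1/(N+1)$ for all $N\ge0$. Thus reading (b) does not allow arbitrary singular $\nu$.

## Conclusion

For a $V$-uniformly ergodic chain with $\int V\,d\nu<\infty$ and a bounded integrand, each new sample adds $\Phi(f)$ to the second moment of the centered sum, up to an exponentially small error. Mathé's theorem is the average of this statement. The same estimate handles integrands dominated by $\sqrt V$ and, for bounded integrands, initial distributions satisfying (7). The further results of [6] on weighted $L^p$ classes, which assume a smoothing kernel, are not treated here.
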